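\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ds}{\textsc{Dashin}}
\newcommand{\reals}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\h}{\mathbf h}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\dd}{\bm\delta}
\newcommand{\PP}{\bm\Phi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\nmin}{n_{\min}}
\newcommand{\lamin}{\lambda_{\min}}
\newcommand{\rinc}{\psi_{\cI}}
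\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\sg}[1]{\|#1\|_{\psi_2}}

\begin{document}

\title{High Dimensional Data Sharing:\\ One Deviation Inequality Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the data sharing model, several linear regressions have a common parameter, and each adds an individual parameter of its own. Asiaee, Oymak, Coombes, and Banerjee bounded the error of constrained least squares in this model by the Gaussian widths of the error cones, with the common parameter charged only to the pooled sample. We give a short proof of their theorem. We measure an error vector by its total effect on each group, and bound the Gaussian width of the resulting unit ball. This yields one deviation inequality, which controls both the restricted eigenvalue and the noise. The argument needs no small ball estimate, symmetrization, contraction, or bounded difference inequality, and it retains the sample complexity, the error bound, and the probability of the original theorem.
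\end{abstract}

\section{Introduction}
When a population is divided into related groups, a single regression misses their differences, while separate regressions waste what they have in common. The \emph{data sharing} (DS) model, also called data enrichment \cite{chen15,gross16}, lies between the two. Sample $i$ of group $g$ obeys
\begin{equation}\label{eq:model}
y_{gi}=\langle\x_{gi},\bbeta_0^*+\bbeta_g^*\rangle+w_{gi},\qquad g=1,\dots,G.
\end{equation}
Group $g$ has $n_g$ samples, possibly far fewer than the dimension $p$, and there are $n$ samples in all. The structure of each $\bbeta_g^*\in\reals^p$ is described by a convex function $f_g$.

Asiaee, Oymak, Coombes, and Banerjee \cite{aocb} analyzed least squares under the constraints $f_g(\bbeta_g)\le f_g(\bbeta_g^*)$. Let $\omega_g$ be the Gaussian width of the spherical cap of the $g$th error cone, and put $n_0=n$, $\nmin=\min_g n_g$, and $\gamma=n/\nmin$. Their main result \cite[Theorem 6]{aocb} assumes sub-Gaussian data, an incoherence condition called \ds, and $n_g\gtrsim k_x^6\alpha^{-6}\rinc^{-2}\omega_g^2$ for $0\le g\le G$. It states that for $\tau>0$ the errors $\dd_g=\hat\bbeta_g-\bbeta_g^*$ satisfy
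\begin{equation}\label{eq:target}
\sum_{g=0}^G\sqrt{\frac{n_g}{n}}\nt{\dd_g}\le
C\gamma\frac{\max_g\omega_g+\sqrt{\log(G+1)}+\tau}{\kappa_{\min}^2\sqrt n}
\end{equation}
with probability at least
\begin{equation}\label{eq:prob}
1-\sigma\exp\big(-\min[\nu\nmin-\log(G+1),\tau^2]\big).
\end{equation}
Here $C,\sigma,\nu$ are constants, and
\begin{equation}\label{eq:kappa}
\kappa_{\min}=\min_{0\le g\le G}\Big(c\,\rinc\frac{\alpha^3}{k_x^2}-\frac{2c_gk_x\omega_g}{\sqrt{n_g}}\Big)>0
\end{equation}
with absolute constants $c,c_g>0$. The parameters $k_x,\alpha$ of the design and $\rinc$ of the cones are defined in Section \ref{sec:re}. The point of the theorem is that $\omega_0^2$ is compared only with $n$, so no single group has to be large enough to learn $\bbeta_0^*$. Our goal is a simpler proof of this theorem. We do not treat the optimization algorithm that is also studied in \cite{aocb}.

\subsection{Related Work}
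The only earlier proof of \eqref{eq:target} that we know is the original one, which extends the analysis of superposition models by Gu and Banerjee \cite{gu16}. It has two separate halves. The Restricted Eigenvalue (RE) condition is obtained by adapting Mendelson's small ball method \cite{mendelson15,tropp15} to groups. The noise is then handled on a differently normalized set, using a theorem of \cite{banerjee14}. Other guarantees for shared coefficients, such as \cite{ollier17,li26}, concern particular sparsity penalties rather than general convex constraints.

The general techniques that we use are known. Verifying sub-Gaussian increments and then applying Talagrand's comparison inequality is the method of Schechtman \cite{schechtman06} and of Liaw, Mehrabian, Plan, and Vershynin \cite{liaw17}. Uniform concentration of the $l_1$-norm of random measurements appears in \cite[Lemma 2.1]{plan14} for Gaussian matrices, and is proved by the increment method in \cite{wang20} for matrices with i.i.d.\ sub-Gaussian entries. Bounding a maximum of suprema through concentration, at an additive logarithmic cost, is also standard; see \cite{maurer14}, and \cite{gu16} for error cones. These matrix results do not cover the DS design, whose rows are neither isotropic nor identically distributed. What we add is the choice of an index set that serves both halves of the proof, and the bound on its width. From \cite{aocb} we keep the optimality inequality, the passage from the $l_2$- to the $l_1$-norm, and the inequality of Lemma \ref{lem:geo}, for which we give a shorter proof.

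\subsection{Notation and Preliminaries}
Write $[G]=\{1,\dots,G\}$ and $[G_+]=\{0,\dots,G\}$. The symbols $C_0,C_1,\dots$ stand for absolute constants, and $s_\pm=\max(\pm s,0)$. The sub-Gaussian norm of a random variable is $\sg{V}=\sup_{q\ge1}q^{-1/2}(\ex|V|^q)^{1/q}$. For a random vector, $\sg{\x}$ is the supremum of $\sg{\langle\x,\uu\rangle}$ over unit vectors $\uu$. The Gaussian width of a set is $\omega(\cT)=\ex\sup_{\uu\in\cT}\langle\h,\uu\rangle\ge0$, where $\h$ is standard Gaussian. A supremum over the empty set is read as $0$.

We use three standard facts.

\textbf{(F1) Independent sums} \cite[Lemma 5.9, Remark 5.18]{vershynin12}\textbf{:} For independent sub-Gaussian variables $V_i$,
\[
\Big\|\sum_i(V_i-\ex V_i)\Big\|_{\psi_2}\le C_1\Big(\sum_i\sg{V_i}^2\Big)^{1/2}.
\]

\textbf{(F2) Gaussian maxima} \cite[Theorem 5.5, Section 2.5]{boucheron13}\textbf{:} If $Z_1,\dots,Z_G$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\ex\max_g|Z_g-\ex Z_g|\le\sqrt{2\log(2G)}$.

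\textbf{(F3) Talagrand's comparison inequality} \cite{talagrand05,dirksen15}, in the form of \cite[Theorem 4.1]{liaw17}\textbf{:} Let $(V_\uu)$ be a continuous process on a bounded set $\cT\subset\reals^d$ with $\sg{V_\uu-V_\vv}\le K\nt{\uu-\vv}$ for all $\uu,\vv\in\cT$. For $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
\sup_{\uu,\vv\in\cT}|V_\uu-V_\vv|\le C_2K\big(\omega(\cT)+t\operatorname{diam}\cT\big).
\]

Fact (F3) is the usual means of passing from a sub-Gaussian design to Gaussian widths. The original proof also rests on it, once through \cite{tropp15} and once through \cite{banerjee14}.

\subsection{Our Contributions}
\begin{itemize}
\item We derive \eqref{eq:target} from a single deviation inequality, Lemma \ref{lem:dev}, applied once to each side of the optimality inequality. The proof assumes only (F1)--(F3). Table \ref{tab} compares it with the original.
\item No hypothesis is strengthened. We obtain $\sigma=3$, $C=O(k_xk_w)$ with $k_w$ the sub-Gaussian bound on the noise, and $\nu$ of order $\alpha^2/k_x^2$. None of these depends on the cones, on $\rinc$, or on the number and sizes of the groups. The factor $k_x^6\alpha^{-6}$ in the sample complexity drops to $k_x^2\alpha^{-2}$.
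\item The proof avoids a step of the original RE argument that is not valid as written (Remark \ref{rem:prob}).
\end{itemize}

Section \ref{sec:est} reduces the theorem to two uniform bounds. Section \ref{sec:re} proves the deviation inequality and the first bound. Section \ref{sec:err} proves the second and concludes the argument.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. Both use (F1) and (F3).}
\label{tab}
\begin{tabular}{@{}p{1.35cm}p{3.6cm}p{2.9cm}@{}}
\toprule
 & \textbf{Proof in \cite{aocb}} & \textbf{This proof}\\
\midrule
Geometry & Three classes of groups & Triangle inequality\\[2pt]
Index sets & Two, analyzed separately & One, with its width bounded by (F2)\\[2pt]
RE & Paley--Zygmund, bounded differences, smoothed indicators, symmetrization, contraction & Lemma \ref{lem:dev}, $\phi(s)=|s|$\\[2pt]
Noise & Duality and \cite[Theorem 4]{banerjee14} & Lemma \ref{lem:dev}, $\phi(s)=s$, and Markov's inequality\\
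\bottomrule
\end{tabular}
\end{table}

\section{The Data Shared Estimator}\label{sec:est}
Collect the responses and noises in $\y,\w\in\reals^n$, and let $\w_g$ be the part of $\w$ belonging to group $g$. Let $\X$ be the matrix that sends $\bbeta=(\bbeta_0,\dots,\bbeta_G)$ to the vector with entries $\langle\x_{gi},\bbeta_0+\bbeta_g\rangle$, so that $\y=\X\bbeta^*+\w$. The estimator is any solution $\hat\bbeta$ of
\begin{equation}\label{eq:est}
\min_{\bbeta}\nt{\y-\X\bbeta}^2\quad\text{s.t.}\quad f_g(\bbeta_g)\le f_g(\bbeta_g^*),\ g\in[G_+].
\end{equation}
Its error lies in $\cC=\cC_0\times\dots\times\cC_G$, where
\[
\cC_g=\operatorname{Cone}\{\uu: f_g(\bbeta_g^*+\uu)\le f_g(\bbeta_g^*)\}.
\]
Let $\cA_g=\cC_g\cap\mathbb S^{p-1}$ and $\omega_g=\omega(\cA_g)$.

Group $g$ sees a vector $\dd\in\cC$ only through $\dd_{0g}\triangleq\dd_0+\dd_g$. We therefore measure $\dd$ by
\[
L(\dd)\triangleq\sum_{g=1}^G n_g\nt{\dd_{0g}}.
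\]

\begin{lemma}\label{lem:det}
Suppose that $a,b>0$ and that every $\dd\in\cC$ satisfies
\[
\sqrt n\,\nt{\X\dd}\ge aL(\dd),\qquad \w^T\X\dd\le bL(\dd).
\]
Then every solution of \eqref{eq:est} has $L(\hat\bbeta-\bbeta^*)\le 2nb/a^2$.
\end{lemma}
\begin{IEEEproof}
Let $\dd=\hat\bbeta-\bbeta^*$. Since $\bbeta^*$ is feasible, $\nt{\w-\X\dd}^2\le\nt{\w}^2$. Hence $a^2L(\dd)^2/n\le\nt{\X\dd}^2\le2\w^T\X\dd\le2bL(\dd)$.
\end{IEEEproof}

\section{Restricted Eigenvalue Condition}\label{sec:re}
We now establish the first hypothesis of Lemma \ref{lem:det}. The two definitions below are the assumptions of \cite{aocb}, where the independence of noise and design is implicit.

\begin{definition}\label{def:obs}
The $\x_{gi}$ are independent copies of a centered isotropic vector $\x$ with $\sg{\x}\le k_x$ and $\ex|\langle\x,\uu\rangle|\ge\alpha>0$ for all unit $\uu$. The $w_{gi}$ are i.i.d., centered, of unit variance, and independent of the design, with $\sg{w_{gi}}\le k_w$.
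\end{definition}

Taking $q=1$ in the sub-Gaussian norm shows that $\alpha\le k_x$.

\subsection{Geometric Condition for Recovery}
The parameters can be separated only if $\dd_0$ cannot be canceled in every group at once.

\begin{definition}[\ds\ \cite{aocb}]\label{def:dashin}
There are $\bar\rho,\lamin\in(0,1]$ and $\cI\subseteq[G]$ with $\sum_{g\in\cI}n_g\ge\bar\rho n$ such that
\[
\nt{\dd_0+\dd_g}\ge\lamin(\nt{\dd_0}+\nt{\dd_g})
\]
whenever $g\in\cI$, $\dd_0\in\cC_0$, and $\dd_g\in\cC_g$. We put $\rinc=\lamin\bar\rho/3$.
\end{definition}

\begin{lemma}\label{lem:geo}
Under \ds, every $\dd\in\cC$ satisfies
\[
\sum_{g=0}^G n_g\nt{\dd_g}\le L(\dd)/\rinc .
\]
\end{lemma}
\begin{IEEEproof}
The groups in $\cI$ give $L(\dd)\ge\lamin\bar\rho\,n\nt{\dd_0}$. Since $\nt{\dd_g}\le\nt{\dd_{0g}}+\nt{\dd_0}$ for $g\in[G]$, the sum is at most $L(\dd)+2n\nt{\dd_0}\le3L(\dd)/(\lamin\bar\rho)$.
\end{IEEEproof}

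\subsection{Sample Complexity}
Definitions \ref{def:obs} and \ref{def:dashin} are in force from now on. With $C_0\ge1$ the absolute constant of Lemma \ref{lem:dev} below, set
\[
m_g\triangleq\Big(\frac{4C_0k_x\omega_g}{\alpha\rinc}\Big)^2,\qquad
\nu\triangleq\Big(\frac{\alpha}{8C_0k_x}\Big)^2\le1 .
\]

\begin{theorem}\label{thm:re}
Let $n_g\ge m_g$ for all $g\in[G_+]$. With probability at least $1-(G+1)e^{-\nu\nmin}$, every $\dd\in\cC$ satisfies
\[
\frac{\nt{\X\dd}}{\sqrt n}\ge\frac{\alpha L(\dd)}{2n}\ge\frac{\alpha\rinc}{2}\sum_{g=0}^G\frac{n_g}{n}\nt{\dd_g}.
\]
\end{theorem}

\begin{remark}\label{rem:prob}
The intermediate RE statement \cite[Theorem 3]{aocb} claims failure probability $e^{-n\kappa_{\min}/4}$, with $n$ rather than $\nmin$ in the exponent. This cannot hold in general. Take $G=2$, and let $f_g(\bbeta_g)$ be the distance from $\bbeta_g-\bbeta_g^*$ to one fixed ray. All three cones equal this ray, so $\omega_g=0$ and \ds\ holds with $\lamin=\bar\rho=1$. Let $\x$ vanish with probability $\theta\in(0,1)$ and be a suitably scaled Gaussian otherwise. With probability $\theta^{n_1}$, however large $n_2$ is, all rows of the first group vanish and the RE condition fails. The step at fault is the bound $1/n+1/n_j\le2/n$ in the bounded difference argument. The example also shows that $\nu$ must depend on the law of $\x$. The statement of the main theorem is unaffected, since \eqref{eq:prob} involves only $\nmin$.
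\end{remark}

\begin{example}\label{ex:l1}
\textbf{($l_1$-norm)} Let each $\bbeta_g^*$ be $s_g$-sparse in an orthonormal basis of its own, and let $f_g$ be the $l_1$-norm in that basis. Then $\omega_g^2=O(s_g\log p)$ \cite{chandra12}. For fixed $k_x,\alpha,\rinc$, the theorem asks for order $s_g\log p$ samples in group $g$, and order $s_0\log p$ samples in total.
\end{example}

\subsection{Proof of Theorem \ref{thm:re}}
Define
\[
\varepsilon\triangleq\max_{g\in[G_+]}\frac{\omega_g}{\sqrt{n_g}},\qquad
r(t)\triangleq\frac{\varepsilon}{\rinc}+\frac{\sqrt{\log(G+1)}+t}{\sqrt{\nmin}} .
\]
Our index set is $\cT\triangleq\PP\cB\subset\reals^{Gp}$, where
\[
\cB\triangleq\{\dd\in\cC:L(\dd)\le1\},\qquad
\PP\dd\triangleq(\sqrt{n_g}\,\dd_{0g})_{g\in[G]} .
\]
It contains the origin, and for $\dd\in\cB$,
\begin{equation}\label{eq:rad}
\nt{\PP\dd}\le\sum_{g=1}^G\sqrt{n_g}\,\nt{\dd_{0g}}\le\frac1{\sqrt{\nmin}} .
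\end{equation}

\subsubsection{Bounding the Gaussian Width}
The samples are pooled in the following computation, which involves only Gaussian vectors.

\begin{lemma}\label{lem:width}
$\omega(\cT)\le6r(0)$.
\end{lemma}
\begin{IEEEproof}
Let $\h=(\h_1,\dots,\h_G)$ be standard Gaussian in $\reals^{Gp}$. Then $\h_0\triangleq\sum_{g=1}^G\sqrt{n_g/n}\,\h_g$ is standard Gaussian in $\reals^p$. So for every $g\in[G_+]$, the variable $Z_g\triangleq\sup_{\uu\in\cA_g}\langle\h_g,\uu\rangle$ has mean $\omega_g$, and it is $1$-Lipschitz in $\h_g$. Put
\[
S\triangleq\sum_{g=0}^G\sqrt{n_g}\,Z_g,\qquad M\triangleq\max_{g\in[G]}\frac{|Z_g|}{\sqrt{n_g}} .
\]
The definition of $\varepsilon$ and (F2) give
\begin{equation}\label{eq:means}
\ex S\le2n\varepsilon,\qquad \ex M\le\varepsilon+\sqrt{2\log(2G)/\nmin}.
\end{equation}
For $g\in[G]$, the norms $\nt{\dd_g}$ and $\nt{\dd_0}$ differ by at most $\nt{\dd_{0g}}$. Hence every $\dd\in\cB$ satisfies
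\begin{align}
\langle\h,\PP\dd\rangle&=\sum_{g=0}^G\sqrt{n_g}\,\langle\h_g,\dd_g\rangle
\le\sum_{g=0}^G\sqrt{n_g}\,Z_g\nt{\dd_g}\nonumber\\
&\le\nt{\dd_0}S+\sum_{g=1}^G\sqrt{n_g}\,|Z_g|\,\nt{\dd_{0g}}\nonumber\\
&\le\nt{\dd_0}S+M.\label{eq:key}
\end{align}
Thus $\omega(\cT)\le\sup_{\dd\in\cB}\nt{\dd_0}\,\ex S_++\ex M$.

To bound the first term, fix $\dd\in\cB$. Inequality \eqref{eq:key} also shows that $\nt{\dd_0}S_-\le M+|\langle\h,\PP\dd\rangle|$. Lemma \ref{lem:geo} gives $n\nt{\dd_0}\le1/\rinc$. Writing $S_+=S+S_-$ and using \eqref{eq:rad} and \eqref{eq:means}, we get
\[
\nt{\dd_0}\,\ex S_+\le\frac{2\varepsilon}{\rinc}+\ex M+\frac1{\sqrt{\nmin}} .
\]
Altogether,
\[
\omega(\cT)\le\frac{2\varepsilon}{\rinc}+2\varepsilon+\frac{2\sqrt{2\log(2G)}+1}{\sqrt{\nmin}}\le6r(0),
\]
because $\rinc\le1$, $2G\le(G+1)^2$, and $1\le2\sqrt{\log(G+1)}$.
\end{IEEEproof}

\subsubsection{The Deviation Inequality}
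The width of $\cT$ controls weighted sums of the measurements and of their absolute values alike.

\begin{lemma}\label{lem:dev}
Let $\phi(s)=s$ or $\phi(s)=|s|$. Fix real numbers $a_{gi}$ with $\sum_{i}a_{gi}^2\le n_g$ for each $g\in[G]$, and put
\[
F(\dd)\triangleq\sum_{g=1}^G\sum_{i=1}^{n_g}a_{gi}\,\phi(\langle\x_{gi},\dd_{0g}\rangle).
\]
For $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
\forall\dd\in\cC:\quad|F(\dd)-\ex F(\dd)|\le C_0k_x\,r(t)\,L(\dd).
\]
\end{lemma}
\begin{IEEEproof}
The difference $F(\dd)-F(\dd')$ is a sum of independent terms. As $\phi$ is $1$-Lipschitz, term $(g,i)$ is at most $|a_{gi}\langle\x_{gi},\dd_{0g}-\dd'_{0g}\rangle|$ in absolute value. By (F1), the centered process $\bar F=F-\ex F$ satisfies
\begin{align*}
\sg{\bar F(\dd)-\bar F(\dd')}
&\le C_1k_x\Big(\sum_{g=1}^Gn_g\nt{\dd_{0g}-\dd'_{0g}}^2\Big)^{1/2}\\
&=C_1k_x\nt{\PP\dd-\PP\dd'}.
\end{align*}
Moreover, $\bar F(\dd)$ is a continuous function of $\PP\dd$ that vanishes at the origin. Apply (F3) on $\cT$, with Lemma \ref{lem:width} and \eqref{eq:rad}. With probability at least $1-e^{-t^2}$,
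\[
\sup_{\dd\in\cB}|\bar F(\dd)|\le C_1C_2k_x\Big(6r(0)+\frac{2t}{\sqrt{\nmin}}\Big)\le C_0k_xr(t),
\]
where $C_0=\max(1,6C_1C_2)$. Both $\bar F$ and $L$ are positively homogeneous, and $\bar F(\dd)=0$ when $L(\dd)=0$. The claim follows by scaling.
\end{IEEEproof}

\subsubsection{Completing the Proof of Theorem \ref{thm:re}}
Let $t=\sqrt{\nu\nmin}$. We may assume $\log(G+1)\le t^2$, since otherwise the asserted probability is negative. Together with $n_g\ge m_g$, this gives
\[
C_0k_xr(t)\le\frac{C_0k_x\varepsilon}{\rinc}+2C_0k_x\sqrt\nu\le\frac\alpha4+\frac\alpha4 .
\]
Use Lemma \ref{lem:dev} with $\phi(s)=|s|$ and $a_{gi}=1$. Then $F(\dd)=\|\X\dd\|_1$, whose mean is at least $\alpha L(\dd)$. So with probability at least $1-e^{-\nu\nmin}$, every $\dd\in\cC$ satisfies
\[
\sqrt n\,\nt{\X\dd}\ge\|\X\dd\|_1\ge\frac\alpha2L(\dd).
\]
The second inequality of the theorem is Lemma \ref{lem:geo}.\hfill$\blacksquare$

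\section{General Error Bound}\label{sec:err}
A second use of Lemma \ref{lem:dev} bounds the noise and yields the main theorem.

\begin{theorem}\label{thm:main}
Assume Definitions \ref{def:obs} and \ref{def:dashin}, and let $n_g\ge m_g$ for all $g\in[G_+]$. Put $K=40C_0k_xk_w$. For $\tau>0$, with probability at least
\[
1-3\exp\big(-\min[\nu\nmin-\log(G+1),\tau^2]\big),
\]
the error $\dd=\hat\bbeta-\bbeta^*$ of every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:sharp}
\sum_{g=0}^G\frac{n_g}{n}\nt{\dd_g}\le\frac{K\,r(\tau)}{\alpha^2\rinc},
\end{equation}
and consequently
\begin{multline}\label{eq:main}
\sum_{g=0}^G\sqrt{\frac{n_g}{n}}\nt{\dd_g}\\
\le K\gamma\,\frac{\max_{g\in[G_+]}\omega_g+\sqrt{\log(G+1)}+\tau}{(\alpha\rinc)^2\sqrt n}.
\end{multline}
\end{theorem}

\begin{corollary}[Theorem 6 of \cite{aocb}]
Let $n_g\ge16C_0^2k_x^6\alpha^{-6}\rinc^{-2}\omega_g^2$ for all $g\in[G_+]$, and let $\kappa_{\min}>0$ be as in \eqref{eq:kappa}. Then \eqref{eq:target} holds with probability at least \eqref{eq:prob}, with $\sigma=3$ and $C=c^2K$.
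\end{corollary}
\begin{IEEEproof}
Since $\alpha\le k_x$, we have $n_g\ge m_g$ and $0<\kappa_{\min}\le c\,\alpha\rinc$. Substitute the latter into \eqref{eq:main}.
\end{IEEEproof}

\begin{example}
\textbf{($l_1$-norm)} In Example \ref{ex:l1}, fix also $k_w$ and $\tau$. Then \eqref{eq:sharp} bounds the error of the common parameter by
\[
\nt{\dd_0}=O\bigg(\max_{g\in[G_+]}\sqrt{\frac{s_g\log p}{n_g}}+\sqrt{\frac{\log(G+1)}{\nmin}}\bigg).
\]
Here $s_0$ is divided by the pooled sample size, with no factor $\gamma$.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}
The bounds $\ex w_{gi}^{2j}\le(2jk_w^2)^j$ and $j!\ge(j/e)^j$ give $\ex\exp(w_{gi}^2/(12k_w^2))\le\sum_{j\ge0}(e/6)^j\le2$. By independence and Markov's inequality,
\[
\pr\big(\nt{\w_g}^2>25k_w^2n_g\big)\le(2e^{-2})^{n_g}\le e^{-n_g}.
\]
So outside an event of probability $Ge^{-\nmin}$, the weights $a_{gi}=w_{gi}/(5k_w)$ are admissible in Lemma \ref{lem:dev}. Condition on such a $\w$, and use the lemma with $\phi(s)=s$ and $t=\tau$. The design is centered and independent of $\w$, so $F$ has conditional mean zero. With conditional probability at least $1-e^{-\tau^2}$,
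\[
\forall\dd\in\cC:\quad\w^T\X\dd\le5C_0k_xk_w\,r(\tau)\,L(\dd).
\]
This bound and Theorem \ref{thm:re} hold together except with probability
\[
Ge^{-\nmin}+e^{-\tau^2}+(G+1)e^{-\nu\nmin}.
\]
As $\nu\le1$, each of the three terms is at most $\exp(-\min[\nu\nmin-\log(G+1),\tau^2])$.

When both hold, Lemma \ref{lem:det} applies with $a=\alpha/2$ and $b=5C_0k_xk_wr(\tau)$, and gives $L(\dd)/n\le Kr(\tau)/\alpha^2$. Lemma \ref{lem:geo} turns this into \eqref{eq:sharp}. Finally, $n_g\ge\nmin=n/\gamma$ for all $g\in[G_+]$. Therefore $\sqrt{n_g/n}\le\sqrt\gamma\,n_g/n$ and
\[
r(\tau)\le\sqrt\gamma\;\frac{\max_{g\in[G_+]}\omega_g+\sqrt{\log(G+1)}+\tau}{\rinc\sqrt n},
\]
so \eqref{eq:sharp} implies \eqref{eq:main}.\hfill$\blacksquare$

\section{Conclusion}
The error bound for data sharing follows from the width of one set. After errors are normalized by $L$, the $l_1$-norm of the measurements and their correlation with the noise have sub-Gaussian increments in the same Euclidean metric, and one inequality controls both. Incoherence is needed only to bound $\nt{\dd_0}$ in terms of $L$. The benefit of pooling comes from the fact that $\sum_g\sqrt{n_g/n}\,\h_g$ is again a standard Gaussian vector.

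\end{document}
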